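\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bGamma}{{\boldsymbol\varGamma}}
\newcommand{\bSigma}{{\boldsymbol\varSigma}}
\newcommand{\bDelta}{{\boldsymbol\varDelta}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bp}{{\mathbf p}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bL}{{\mathbf L}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\pr}{{\mathsf P}}
\newcommand{\inprob}{\stackrel{\rm P}{\longrightarrow}}
\newcommand{\weak}{\stackrel{\rm W}{\longrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A short proof of asymptotic normality for linear regression\\
in a mixture with varying concentrations}
\author{Claude}
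\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liubashenko and Maiboroda proved that a least-squares estimate with signed
weights is asymptotically normal in a mixture of linear regressions with known,
varying mixing probabilities. We give a short self-contained proof. One Taylor
expansion of the characteristic functions of the components yields the
centering, the Gaussian limit, and its covariance together. No central limit
theorem or law of large numbers is invoked. The same expansion, stopped at the
first order, gives consistency.
\end{abstract}

\section{Introduction}\label{SectIntr}

This paper concerns regression in a mixture with varying concentrations (MVC).
Each of $N$ subjects comes from one of $M$ components. For the $j$th subject we
observe $\xi_j=(Y_j,\bX_j)\in\R\times\R^d$. Its component $\kappa_j$ is hidden,
and only the concentrations
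\[
p_j^s=\pr\{\kappa_j=s\},\qquad s=1,\dots,M,
\]
are given. The pairs $(\kappa_j,\xi_j)$, $j=1,\dots,N$, are independent. Both
the concentrations and the observations may change with $N$, but the
distribution $F_s$ of $\xi_j$ given $\kappa_j=s$ is the same for all $j$
and~$N$.

Write $\E_s$ for expectation when $\xi=(Y,\bX)$, $\bX=(X^1,\dots,X^d)^T$, has
distribution $F_s$. The regression model says that, under $F_s$,
\begin{equation}\label{EqModel}
Y=\bX^T\bb^{(s)}+\varepsilon,\qquad \E_s\varepsilon=0,\qquad
\varepsilon\text{ is independent of }\bX.
\end{equation}
The parameter of interest is the vector $\bb^{(m)}\in\R^d$ for one component
$m$, fixed throughout.

Liubashenko and Maiboroda \cite{LM} introduced a weighted least-squares
estimate of $\bb^{(m)}$. Their main result, Theorem~2 of \cite{LM}, is its
asymptotic normality with an explicit covariance matrix. It was later used to
build confidence ellipsoids \cite{MM}. The proof in \cite{LM} takes a law of
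large numbers and a central limit theorem for weighted moments from
\cite{MS2012,MS2008}. It then represents the sample through auxiliary variables
drawn from every component, checks that the weighted score is centered, splits
the score into two parts, and computes three covariances.

Shorter calculations are available for general weighted moments. The closest
work is that of Doronin and Maiboroda \cite[Theorem~2]{DM}, who compute the
covariance directly and apply Lyapunov's theorem. For regression, this requires
moments of the regressors of order higher than four, which \cite{LM} does not
assume. Lindeberg's theorem removes that restriction, at the price of checking
a condition on truncated moments. Maiboroda and Sugakova
\cite[Theorems~1 and~2]{MS2019} treat smooth functions of weighted moments by
the delta method, again taking the central limit theorem from \cite{MS2012}.

Each of these routes finds the mean and covariance of a sum and then appeals to
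a limit theorem for triangular arrays. We replace all three steps by one
expansion. Although the observations may have $N$ different distributions,
their characteristic functions are convex combinations of the same $M$
functions. Hence there are only $M$ Taylor remainders to control, and the
classical argument of L\'evy and Khinchin for identically distributed summands
(cf.\ \cite[Section~27]{Bil}) applies without truncation. We expand without
centering. The two sums in the covariance formula of \cite{LM} then come from
the two terms of $\log(1+z)\approx z-z^2/2$.

Section~\ref{SectNonp} introduces the weights and states two lemmas on weighted
moments. The estimate and the theorems on its asymptotics are in
Section~\ref{SectAs}. All four statements are proved in
Section~\ref{SectProof}, and Section~\ref{SectNum} evaluates the limit
covariance in an example.

\section{Nonparametric estimation of moments in MVC}\label{SectNonp}

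As in \cite{LM}, $\inprob$ and $\weak$ stand for convergence in probability and
weak convergence, and $\langle\cdot\rangle_N$ is the average over
$j=1,\dots,N$. For instance,
\[
\langle\ba^2\bp^s\bp^r\rangle_N=\frac1N\sum_{j=1}^N a_j^2p_j^sp_j^r.
\]
Brackets without a subscript denote the limit as $N\to\infty$. The indices $s$
and $r$ always run from $1$ to $M$.

Let $\bGamma_N=(\langle\bp^s\bp^r\rangle_N)_{s,r=1}^M$. Our condition on the
concentrations is that
\begin{equation}\label{EqDet}
\det\bGamma_N>C\quad\text{for some }C>0\text{ and all sufficiently large }N,
\end{equation}
and we consider only such $N$. The weights for the $m$th component are
\[
a_j=\sum_r\bigl(\bGamma_N^{-1}\bigr)_{mr}\,p_j^r.
\]
These are the minimax weights of \cite{MS2012}, written in \cite{LM} by means
of minors. We need two of their known properties (see, e.g., \cite{MS2019}):
\begin{equation}\label{EqWeights}
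\langle\ba\bp^s\rangle_N=\mathbf 1\{s=m\},\qquad |a_j|\le K:=(M-1)!/C.
\end{equation}
The equality is the $(m,s)$ entry of $\bGamma_N^{-1}\bGamma_N=\mathbf I$. For
the inequality, note that the entries of $\bGamma_N$ lie in $[0,1]$. By
Cramer's rule, those of $\bGamma_N^{-1}$ lie in $[-K,K]$, and $a_j$ is a convex
combination of them.

For a measurable function $g:\R^{d+1}\to\R^n$, put
\[
\hat g_N=\frac1N\sum_{j=1}^N a_jg(\xi_j),\qquad \bar g^{(s)}=\E_s g(\xi).
\]

\begin{lem}[Consistency]\label{LemLLN}
Suppose that \eqref{EqDet} holds and $\E_s|g(\xi)|<\infty$ for every $s$. Then
$\hat g_N\inprob\bar g^{(m)}$.
\end{lem}

\begin{lem}[Asymptotic normality]\label{LemCLT}
Suppose that \eqref{EqDet} holds, $\E_s|g(\xi)|^2<\infty$ for every $s$, and
all the limits $\langle\ba^2\bp^s\bp^r\rangle$ exist. Then
$\sqrt N(\hat g_N-\bar g^{(m)})\weak\mathcal N(0,\bSigma_g)$, where
\begin{equation}\label{EqSigmag}
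\bSigma_g=\sum_s\langle\ba^2\bp^s\rangle\,\E_s\bigl[g(\xi)g(\xi)^T\bigr]
-\sum_{s,r}\langle\ba^2\bp^s\bp^r\rangle\,\bar g^{(s)}\bigl(\bar g^{(r)}\bigr)^T.
\end{equation}
\end{lem}

Here $\langle\ba^2\bp^s\rangle=\sum_r\langle\ba^2\bp^s\bp^r\rangle$ exists
because $\sum_r p_j^r=1$.

\medskip
\noindent\textbf{Note.} These statements are not new. They are versions of the
results that \cite{LM} quotes from \cite{MS2012,MS2008}, and formula
\eqref{EqSigmag} appears in \cite{DM}. (We know \cite{MS2012,MS2008} only
through the papers that cite them.) Both lemmas are proved in full below.

\section{Estimate of the coefficients and its asymptotics}\label{SectAs}

The estimate of \cite{LM} is
\[
\hat\bb_N^{(m)}=\hat\bD_N^{-1}\,\frac1N\sum_{j=1}^N a_j\bX_jY_j,
\qquad\text{where}\quad
\hat\bD_N=\frac1N\sum_{j=1}^N a_j\bX_j\bX_j^T.
\]
If $\hat\bD_N$ is singular, we read $\hat\bD_N^{-1}$ as zero. The probability
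of this event will tend to zero, so the convention does not affect the results.
Set
\[
\bD^{(s)}=\bigl(D^{ik(s)}\bigr)_{i,k=1}^d=\E_s\bigl[\bX\bX^T\bigr],\qquad
\bigl(\sigma^{(s)}\bigr)^2=\E_s\varepsilon^2,\qquad
\bDelta_s=\bb^{(s)}-\bb^{(m)}.
\]

\begin{thm}[Consistency]\label{ThConsist}
Suppose that
\begin{enumerate}
\item $\E_s|\bX|^2<\infty$ and $\E_s\varepsilon^2<\infty$ for every $s$;
\item $\bD=\bD^{(m)}$ is invertible;
\item condition \eqref{EqDet} holds.
\end{enumerate}
Then $\hat\bb_N^{(m)}\inprob\bb^{(m)}$.
\end{thm}

The limit covariance involves the matrices
\[
\bL^{ik(s)}=\E_s\bigl[X^iX^k\,\bX\bX^T\bigr],\qquad
\bM^{ik(s,r)}=\bigl(D^{il(s)}D^{kq(r)}\bigr)_{l,q=1}^d.
\]

\begin{thm}[Asymptotic normality]\label{ThCLT}
Suppose that
\begin{enumerate}
\item $\E_s|\bX|^4<\infty$ and $\E_s\varepsilon^2<\infty$ for every $s$;
\item $\bD=\bD^{(m)}$ is invertible;
\item condition \eqref{EqDet} holds;
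\item the limit $\langle\ba^2\bp^s\bp^r\rangle$ exists for every $s$ and $r$.
\end{enumerate}
Then $\sqrt N(\hat\bb_N^{(m)}-\bb^{(m)})\weak\mathcal N(0,\bV)$ with
$\bV=\bD^{-1}\bSigma\bD^{-1}$, the entries of $\bSigma$ being
\begin{equation}\label{EqSigma}
\varSigma^{ik}=\sum_s\langle\ba^2\bp^s\rangle
\Bigl(D^{ik(s)}\bigl(\sigma^{(s)}\bigr)^2+\bDelta_s^T\bL^{ik(s)}\bDelta_s\Bigr)
-\sum_{s,r}\langle\ba^2\bp^s\bp^r\rangle\,\bDelta_s^T\bM^{ik(s,r)}\bDelta_r.
\end{equation}
\end{thm}

\noindent\textbf{Note.} These are Theorems 1 and 2 of \cite{LM}, except that
the assumption $\E_s\varepsilon^4<\infty$ of the latter is relaxed to
$\E_s\varepsilon^2<\infty$. As in \cite{LM}, the matrices $\bGamma_N$ need not
converge, and $\bSigma$ may be singular.

\section{Proofs}\label{SectProof}

We use three textbook facts; see \cite[Section~26]{Bil} and
\cite[Chapter~2]{vdV}.
\begin{itemize}
\item \emph{Taylor's formula.} If $\E|\eta|^q<\infty$ for a real random
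variable $\eta$ and $q\in\{1,2\}$, then
$\E e^{\ii v\eta}=\sum_{l=0}^q(\ii v)^l\,\E\eta^l/l!+o(|v|^q)$ as $v\to0$.
\item \emph{Continuity theorem.} Random vectors converge weakly to $\zeta$ if
their characteristic functions converge pointwise to that of $\zeta$. If
$\zeta$ is constant, they also converge in probability.
\item \emph{Slutsky's lemma.} If $\zeta_N\weak\zeta$ and
$\mathbf B_N\inprob\mathbf B$ for a constant matrix $\mathbf B$, then
$\mathbf B_N\zeta_N\weak\mathbf B\zeta$.
\end{itemize}

\begin{proof}[Proof of Lemmas \ref{LemLLN} and \ref{LemCLT}]
Fix $\bt\in\R^n$, and let $\varphi_s(v)=\E_s\exp(\ii v\,\bt^Tg(\xi))$ and
$\mu_s=\bt^T\bar g^{(s)}$. The $\xi_j$ are independent with distributions
$\sum_s p_j^sF_s$, so for real $u$,
\begin{equation}\label{EqProd}
\E\exp\bigl(\ii uN\,\bt^T\hat g_N\bigr)=\prod_{j=1}^N(1+z_j),\qquad
z_j=\sum_s p_j^s\bigl(\varphi_s(ua_j)-1\bigr).
\end{equation}
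Expand each $\varphi_s$ to order $q$, with remainder $\rho_s(v)=o(|v|^q)$. The
resulting remainder in $z_j$ has modulus at most
\[
\max_s\,\sup_{|v|\le K|u|}|\rho_s(v)|=o(|u|^q),\qquad u\to0.
\]
This bound involves neither $j$ nor the concentrations, so all error terms
below are uniform in $j$.

For Lemma~\ref{LemLLN}, take $q=1$ and $u=1/N$. Then
$z_j=\ii N^{-1}a_j\sum_s p_j^s\mu_s+o(1/N)$, and
$\sum_j z_j\to\ii\mu_m$ by \eqref{EqWeights}. Since $1+z=\exp(z+O(|z|^2))$ as
$z\to0$, the product \eqref{EqProd} tends to $\exp(\ii\,\bt^T\bar g^{(m)})$.
The continuity theorem gives the claim.

For Lemma~\ref{LemCLT}, take $q=2$ and $u=1/\sqrt N$. With
$\nu_s=\E_s[(\bt^Tg(\xi))^2]$,
\[
z_j=\frac{\ii a_j}{\sqrt N}\sum_s p_j^s\mu_s
-\frac{a_j^2}{2N}\sum_s p_j^s\nu_s+o\Bigl(\frac1N\Bigr).
\]
Therefore, by \eqref{EqWeights}, $\sum_j|z_j|^3=O(N^{-1/2})$ and
\begin{align*}
\sum_j z_j&=\ii\sqrt N\mu_m-\frac12\sum_s\langle\ba^2\bp^s\rangle_N\,\nu_s+o(1),\\
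-\frac12\sum_j z_j^2&=\frac12\sum_{s,r}\langle\ba^2\bp^s\bp^r\rangle_N\,\mu_s\mu_r+o(1).
\end{align*}
Since $1+z=\exp(z-z^2/2+O(|z|^3))$ as $z\to0$, adding these two lines shows
that the product \eqref{EqProd} equals
$\exp(\ii\sqrt N\mu_m-\frac12\bt^T\bSigma_g\bt+o(1))$. In other words,
\[
\E\exp\Bigl(\ii\,\bt^T\sqrt N\bigl(\hat g_N-\bar g^{(m)}\bigr)\Bigr)
\to\exp\bigl(-\tfrac12\bt^T\bSigma_g\bt\bigr).
\]
The left side has modulus at most $1$, so the symmetric matrix $\bSigma_g$ is
nonnegative definite. The continuity theorem again gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThConsist}]
By Lemma~\ref{LemLLN} for the entries of $\bX\bX^T$, we have
$\hat\bD_N\inprob\bD$. Hence $\hat\bD_N^{-1}\inprob\bD^{-1}$, and $\hat\bD_N$
is invertible with probability tending to $1$. On that event we have the usual
least-squares identity, also used in \cite{LM}:
\begin{equation}\label{EqLS}
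\hat\bb_N^{(m)}-\bb^{(m)}=\hat\bD_N^{-1}\hat g_N,\qquad
g(\xi)=\bX\bigl(Y-\bX^T\bb^{(m)}\bigr).
\end{equation}
Under $F_s$, model \eqref{EqModel} gives
$g(\xi)=\bX(\bX^T\bDelta_s+\varepsilon)$, which is integrable with mean
$\bar g^{(s)}=\bD^{(s)}\bDelta_s$. In particular, $\bar g^{(m)}=0$. So
$\hat g_N\inprob0$ by Lemma~\ref{LemLLN}, and the theorem follows from
\eqref{EqLS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThCLT}]
The preceding proof applies, and we keep its function $g=(g^1,\dots,g^d)^T$.
Under $F_s$, the error $\varepsilon$ is centered and independent of $\bX$. So
$g(\xi)$ is square integrable by assumption~1, and
\begin{align*}
\E_s\bigl[g^i(\xi)g^k(\xi)\bigr]
&=\E_s\bigl[X^iX^k(\bX^T\bDelta_s+\varepsilon)^2\bigr]
=\bDelta_s^T\bL^{ik(s)}\bDelta_s+D^{ik(s)}\bigl(\sigma^{(s)}\bigr)^2,\\
\E_s g^i(\xi)\,\E_r g^k(\xi)
&=\bigl(\bD^{(s)}\bDelta_s\bigr)_i\bigl(\bD^{(r)}\bDelta_r\bigr)_k
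=\bDelta_s^T\bM^{ik(s,r)}\bDelta_r.
\end{align*}
Thus \eqref{EqSigmag} is \eqref{EqSigma}, and Lemma~\ref{LemCLT} gives
$\sqrt N\hat g_N\weak\mathcal N(0,\bSigma)$. Multiplying \eqref{EqLS} by
$\sqrt N$ and applying Slutsky's lemma, we obtain the limit
$\mathcal N(0,\bD^{-1}\bSigma\bD^{-1})$.
\end{proof}

\section{Numerical example}\label{SectNum}

As a check on the constants, we evaluate $\bV$ for the design simulated in
\cite[Section~5]{LM}. There $M=2$, $p_j^1=j/N$, and $\bX=(1,X)^T$. In the first
component $X\sim\mathcal N(1,1)$, $\sigma^{(1)}=0.01$, and
$\bb^{(1)}=(3,0.5)^T$. In the second, $X\sim\mathcal N(2,2.25)$,
$\sigma^{(2)}=0.05$, and $\bb^{(2)}=(-2,1)^T$.

For $m=1$ we have $a_j=6j/N-2+o(1)$ uniformly in $j$, whence
\[
\langle\ba^2\bp^1\rangle=3,\qquad \langle\ba^2\bp^2\rangle=1,\qquad
\langle\ba^2\bp^2\bp^2\rangle=8/15.
\]
Also, $\bar g^{(1)}=0$ and $\bar g^{(2)}=(-4,-6.875)^T$. Substituting the
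Gaussian moments in \eqref{EqSigma} gives
\[
\bSigma\approx\begin{pmatrix}8.032&9.464\\ 9.464&44.855\end{pmatrix},\qquad
\bD^{-1}=\begin{pmatrix}2&-1\\ -1&1\end{pmatrix},\qquad
\bV\approx\begin{pmatrix}39.13&-32.53\\ -32.53&33.96\end{pmatrix}.
\]
These are the limit values in Table~1 of \cite{LM}. The simulated values
reported there for $N=5000$ are $39.54$ and $34.49$ on the diagonal and
$-32.83$ off it.

\section{Conclusions}

Both theorems of \cite{LM} follow from the product formula \eqref{EqProd} and
the least-squares identity \eqref{EqLS}. The auxiliary sample, the splitting of
the score, the separate calculation of its mean and covariance, and the limit
theorems for triangular arrays are not needed.

The explicit form of the weights was used only to obtain \eqref{EqWeights}. So
the same proofs cover any nonrandom, uniformly bounded weights with
$\langle\ba\bp^s\rangle_N=\mathbf 1\{s=m\}$, provided that, for
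Theorem~\ref{ThCLT}, they also satisfy assumption~4.

\end{document}
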